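# Nyström kernel ridge regression and the exact threshold for its free lunch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method is a standard way to make kernel ridge regression (KRR) affordable, and existing theory shows that it loses little accuracy. We show that it can gain accuracy, and we determine when. For Matérn-type kernels on a bounded domain, under random design and out-of-sample loss, we compute the leading term of the difference between the risks of the plain Nyström estimator and the full KRR. For a suitable landmark density, a constant multiple of the effective dimension is enough landmarks to lower the risk of the minimax-tuned KRR at every function in the unit ball of the RKHS, by a fixed fraction of its maximum risk. The suitable densities are described by an explicit inequality. It holds for uniform subsampling of a uniform design, and for a data-driven subsampling of any design with a continuous positive density. When it is reversed, the optimally tuned Nyström estimator is strictly worse than the full KRR. We also prove a finite-sample version of the risk formula for Gaussian sketches of an arbitrary kernel matrix.

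## 1 Introduction

Suppose that we observe
$$y_i=f(x_i)+w_i,\quad i=1,\dots,n,\qquad \mathbb E w=0,\quad \operatorname{cov}(w)=\sigma^2I_n,$$
where the unknown $f$ lies in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with unit ball $\mathbb B_{\mathcal H}$. The KRR estimator is
$$\hat f_\lambda=\operatorname*{argmin}_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-h(x_i))^2+\lambda\|h\|_{\mathcal H}^2. \tag{1}$$
The Nyström method [1] picks a set $Z$ of $m$ landmarks and minimizes the same objective over the span $\mathcal H_Z$ of the kernel functions centered at $Z$. We write $\tilde f_\lambda$ for the result. The cost drops from $O(n^3)$ to $O(nm^2)$.

The theory of this estimator has been concerned with limiting the loss of accuracy. With enough landmarks, its risk is at most $1+\varepsilon$ times that of the KRR [2, 3, 4], and it attains the minimax rate [5], as do other sketches [6]. The approximation trades variance for bias, and [5] proposes $m$ as a regularization parameter. These bounds do not determine the sign of the net effect.

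Amini [7] determined the sign for an idealized approximation. In fixed design, truncating the kernel matrix to its top eigenvalues strictly lowers the maximum risk over $\mathbb B_{\mathcal H}$, even when $\lambda$ is optimally tuned. This free lunch is related to the fact that the ridge filter is not exactly minimax [8, 9]. For targets much smoother than $\mathcal H$ requires, truncation also improves the rate [10], as does the use of few knots in penalized splines [11]. The improvements over the whole ball rely on the exact eigenvectors. They leave open whether the free lunch survives for the approximation that is used in practice, which perturbs all directions, including those where the bias is largest.

In this paper, we answer this question for Matérn-type kernels of any smoothness $\alpha>d/2$ in any dimension $d$. We show that, on average, the Nyström residual acts on smooth functions as multiplication by an explicit function $\kappa(x)$. When $\kappa$ is constant, the resulting formula is
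$$\operatorname{MSE}(\tilde f_{\lambda+\kappa},f)-\operatorname{MSE}(\hat f_\lambda,f)\approx\frac{2\kappa}{\lambda}\Big[\operatorname{MSE}(\hat f_\lambda,f)-\frac{\sigma^2}{n}N(\lambda)\Big], \tag{2}$$
where $N(\lambda)$ is the effective dimension. To first order, $\sigma^2N(\lambda)/n$ is the average posterior variance in the Gaussian process model whose posterior mean is $\hat f_\lambda$. Thus the approximation helps when that model overstates the error. At the minimax tuning, it does so throughout $\mathbb B_{\mathcal H}$.

In general, the variance saved is proportional to an average of $\kappa$, while the worst-case bias added is proportional to its maximum. There is a free lunch when the ratio of the two exceeds $(2\alpha-d)/(2\alpha+d)$, and a strict loss when the ratio is smaller. We also show that the Nyström estimator can beat a KRR tuned with knowledge of $f$, and we prove (2) in finite samples for Gaussian sketches. We know of no earlier proof that either method improves on the optimally tuned KRR over the ball.

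Since the KRR is rate-optimal, a constant factor is the most that can be gained over $\mathbb B_{\mathcal H}$. Our Nyström results are asymptotic, and they do not identify the best value of $m/N(\lambda)$.

## 2 Preliminaries

### 2.1 Kernel and design

Let $\mathcal X\subset\mathbb R^d$ be a bounded Lipschitz domain. The kernel is $k(x-x')$, where the Fourier transform $\hat k(\omega)=\int k(x)e^{-i\omega\cdot x}dx$ is continuous and positive, and
$$|\omega|^{2\alpha}\hat k(\omega)\to1\quad(|\omega|\to\infty),\qquad s:=\frac d{2\alpha}\in(0,1).$$
Up to a constant factor, this includes all Matérn kernels. The space $\mathcal H$ is the Sobolev space $H^\alpha(\mathcal X)$ with an equivalent norm.

The $x_i$ are i.i.d. from a distribution $P$ whose density $p$ is continuous and positive on $\overline{\mathcal X}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. For operators, $\|\cdot\|$ is the operator norm. We fix $\sigma>0$ and put
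$$\gamma=\sigma^2/n,\qquad \|g\|_\lambda^2=\|g\|^2+\lambda\|g\|_{\mathcal H}^2.$$
Let $Tg=k*(pg)$ be the integral operator on $L^2(P)$, with eigenvalues $\mu_i>0$ and orthonormal eigenfunctions $e_i$. Define
$$A=A_\lambda=T(T+\lambda)^{-1},\qquad B=B_\lambda=I-A,\qquad N(\lambda)=\operatorname{tr}A.$$
The eigenvalues of $A$ and $B$ are denoted by $a_i$ and $b_i$. We have $N(\lambda)\sim c_N\lambda^{-s}$ as $\lambda\to0$ (Lemma 1). Expanding in the $e_i$ gives
$$\|Bf\|^2\le\tfrac\lambda4\|f\|_{\mathcal H}^2,\qquad \|Bf\|_\lambda^2\le\lambda\|f\|_{\mathcal H}^2. \tag{3}$$

### 2.2 Landmarks

Fix a small $c_0\in(0,s/3)$, and let $m=m(n)$ satisfy $n^{c_0}\le m\le n^{1-c_0}$. An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$. Let $q$ be a density that is continuous and positive on $\overline{\mathcal X}$.

**Definition 1.** A random finite set $Z\subset\mathcal X$ is an *$(m,q)$-sample* if there are i.i.d. points $z_1,z_2,\dots$ with density $q$, and integers $m_\pm\sim m$, such that
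$$\{z_1,\dots,z_{m_-}\}\subset Z\subset\{z_1,\dots,z_{m_+}\}$$
on an overwhelming event.

The set $Z$ may depend on the design. The assumptions on the noise hold conditionally on both. The risk $\operatorname{MSE}(\tilde f,f)=\mathbb E\|\tilde f-f\|^2$ averages over the design, the landmarks and the noise.

Uniform subsampling without replacement gives an $(m,p)$-sample. A second important case is $q\propto p^s$, the limiting form of ridge leverage score sampling [12, 13].

This second case does not require knowledge of $p$. Let $\pi=q/p$, and let $\hat\pi$ be a plug-in estimate with $\hat\pi/\pi\to1$ uniformly on an overwhelming event. Counting design points in balls of radius $n^{-1/(2d)}$, intersected with $\mathcal X$, gives such an estimate. Keep $x_i$ if $V_i\le(m/n)\hat\pi(x_i)$, where the $V_i$ are independent and uniform on $[0,1]$. The points with $V_i/\pi(x_i)\le1/\max\pi$, sorted by this ratio, are i.i.d. from $q$. Binomial concentration then verifies Definition 1.

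## 3 Main results

Our formulas contain one constant. Let $\mathrm{err}_m$ be the worst-case error, over the unit ball of the RKHS, of the optimally weighted quadrature rule for $\int_{[0,1]^d}$ with $m$ i.i.d. uniform nodes. We will show that
$$c_*=\lim_{m\to\infty}m^{1/s}\,\mathbb E\,\mathrm{err}_m^2$$
exists in $(0,\infty)$ and depends only on $d$ and $\alpha$. Define
$$\kappa(x)=\frac{c_*\,p(x)}{(m\,q(x))^{1/s}},\qquad \kappa_{\max}=\max_{\overline{\mathcal X}}\kappa,\qquad \bar\kappa=\frac{\int\kappa\,p^s}{\int p^s}.$$
We identify a function with the operator of multiplication by it.

**Theorem 1.** For every $\varepsilon>0$ there is $C_0$ with the following property. Let $Z$ be an $(m,q)$-sample, let $\lambda\to0$, and assume $m\ge C_0N(\lambda)$. Then for all large $n$, all $f\in\mathcal H$ and all $t\in[0,\kappa_{\max}]$,
$$
\begin{aligned}
\operatorname{MSE}(\tilde f_{\lambda+t},f)-\operatorname{MSE}(\hat f_\lambda,f)
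={}&\frac2\lambda\big\langle Bf,(\kappa B+tA)Bf\big\rangle\\
&-\frac{s\gamma N(\lambda)}{\lambda}\big[(1+s)\bar\kappa+(1-s)t\big]+\mathrm{Rem},
\end{aligned}\tag{4}
$$
where
$$|\mathrm{Rem}|\le\varepsilon\,\frac{\kappa_{\max}}\lambda\,U,\qquad U:=\|Bf\|_\lambda^2+\gamma N(\lambda).$$

The first term in (4) is the change in squared bias, and the second is the change in variance. The condition on $m$ has no logarithmic factor, which is what makes a constant-factor gain possible.

The function $\kappa$ is constant exactly when $q\propto p^s$. In that case, with $t=\kappa$, the two terms sum to $(2\kappa/\lambda)(\|Bf\|^2-s\gamma N(\lambda))$. The risk of the KRR is $\|Bf\|^2+(1-s)\gamma N(\lambda)+o(U)$ by Lemmas 1 and 2, so this is formula (2).

### 3.1 When is the lunch free?

Consider the maximum risks of the two estimators, each optimally tuned:
$$\mathfrak M_n=\inf_{\lambda>0}\sup_{f\in\mathbb B_{\mathcal H}}\operatorname{MSE}(\hat f_\lambda,f),\qquad \widetilde{\mathfrak M}_n=\inf_{\lambda>0}\sup_{f\in\mathbb B_{\mathcal H}}\operatorname{MSE}(\tilde f_\lambda,f).$$
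Let $\lambda_n$ solve $\lambda=4s(1-s)\gamma N(\lambda)$, and let $N_n=N(\lambda_n)\asymp n^{s/(1+s)}$. The proof below shows that $\mathfrak M_n\sim(1+s)\lambda_n/(4s)$, and that the asymptotically optimal tunings of the KRR are those with $\lambda\sim\lambda_n$. Put
$$\theta=\frac{\bar\kappa}{\kappa_{\max}},\qquad \theta_*=\frac{1-s}{1+s}=\frac{2\alpha-d}{2\alpha+d},\qquad \Delta=\frac14\Big(\frac\theta{\theta_*}-1\Big).$$
These three numbers do not depend on $m$ or $n$.

**Corollary 1.** For every $\varepsilon>0$ there is $C_0$ such that the following hold for all large $n$.

(a) If $m\ge C_0N_n$ and $\lambda\sim\lambda_n$, then
$$\Big|\sup_{f\in\mathbb B_{\mathcal H}}\big[\operatorname{MSE}(\tilde f_{\lambda+\kappa_{\max}},f)-\operatorname{MSE}(\hat f_\lambda,f)\big]+\Delta\kappa_{\max}\Big|\le\varepsilon\kappa_{\max}.$$

(b) If $m/N_n\to C\in[C_0,\infty)$, then
$$\big|\widetilde{\mathfrak M}_n-\mathfrak M_n+\Delta\kappa_{\max}\big|\le\varepsilon\kappa_{\max},\qquad \kappa_{\max}\asymp C^{-1/s}\,\mathfrak M_n.$$

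In particular, for every sufficiently large fixed $C$,
$$\limsup_n\frac{\widetilde{\mathfrak M}_n}{\mathfrak M_n}<1\ \text{ if }\theta>\theta_*,\qquad \liminf_n\frac{\widetilde{\mathfrak M}_n}{\mathfrak M_n}>1\ \text{ if }\theta<\theta_*.$$

When $\theta>\theta_*$, part (a) says that the minimax-tuned KRR is dominated by a Nyström estimator at every point of the ball, for every landmark count from $C_0N_n$ to $n^{1-c_0}$. This is inadmissibility in the classical sense, whereas [7] compares maximum risks. Part (b) shows that the gain is not an effect of the shift in $\lambda$. With $m\asymp N_n$, the better estimator costs $O(nN_n^2)=o(n^2)$ operations, given the landmarks.

The choice $q\propto p^s$ gives $\theta=1$, so it always yields a free lunch. Uniform subsampling gives
$$\theta=\frac{\int(p_{\min}/p)^{1/s-1}\,p^s}{\int p^s}.$$
This exceeds $\theta_*$ when $p_{\max}/p_{\min}<\theta_*^{-s/(1-s)}$. It falls below $\theta_*$ when $p$ has a sufficiently deep and narrow dip. We leave the case $\theta=\theta_*$ open.

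### 3.2 Can oracle tuning close the gap?

The tuning $\lambda_n$ guards against the worst function in the ball. The gain persists when $\lambda$ is tuned to the true function.

**Corollary 2.** Let $q\propto p^s$. Let $f\in\mathcal H$ satisfy $\|B_\lambda f\|^2\sim c\lambda^\beta$ as $\lambda\to0$, with $c>0$ and $\beta\in(1,2]$. Let $\lambda_f$ minimize $c\lambda^\beta+(1-s)\gamma c_N\lambda^{-s}$. If $m/N(\lambda_f)$ tends to a sufficiently large constant, then
$$\limsup_n\frac{\operatorname{MSE}(\tilde f_{\lambda_f+\kappa},f)}{\inf_{\lambda>0}\operatorname{MSE}(\hat f_\lambda,f)}<1.$$

The hypothesis holds with $\beta=2$ for every nonzero $f$ in the range of $T$. It holds with $\beta\in(1,2)$ when $\langle f,e_i\rangle^2\sim c'i^{-1-\beta/s}$.

### 3.3 Gaussian sketches of arbitrary kernels

In this subsection we work in the setting of [6, 7]. The kernel is arbitrary, the design is fixed, and the MSE is measured in the empirical norm. The kernel matrix $K$, normalized by $1/n$, is assumed invertible. It replaces $T$ in the definitions of $\mu_i$, $A$, $B$ and $N$.

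Let $S\in\mathbb R^{n\times m}$ have i.i.d. standard Gaussian entries, independent of the noise. The sketched estimator $\tilde f^S_\lambda$ restricts the vector of kernel coefficients in (1) to the range of $S$. Put
$$R_m=K-KS(S^TKS)^{-1}S^TK,$$
$$\kappa=\frac{\mathbb E\operatorname{tr}R_m}{m-1},\qquad \varpi^2=\mathbb E\Big[\frac{(\operatorname{tr}R_{m-1})^2}{m^2}+\frac{\operatorname{tr}R_{m-1}^2}{m}\Big].$$

**Theorem 2.** There is an absolute constant $C$ such that, for $5\le m<n$, $\lambda\ge\varpi$ and all $f\in\mathcal H$,
$$
\Big|\operatorname{MSE}(\tilde f^S_{\lambda+\kappa},f)-\operatorname{MSE}(\hat f_\lambda,f)-\frac{2\kappa}\lambda\big[\operatorname{MSE}(\hat f_\lambda,f)-\gamma N(\lambda)\big]\Big|
\le C\frac{\varpi^2}{\lambda^2}\big(\lambda\|f\|_{\mathcal H}^2+\gamma m\big).
$$
If $\mu_i\asymp i^{-1/s}$ for some $s\in(0,1)$, and $16\le m\le n/2$, then $\kappa\asymp\varpi\asymp m^{-1/s}$.

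On $\mathbb B_{\mathcal H}$, the leading term is at most $(2\kappa/\lambda)(\lambda/4-\gamma\operatorname{tr}AB)$. Suppose that $\mu_i\asymp i^{-1/s}$ and that $\operatorname{tr}AB\sim sN_n$ at $\lambda=\lambda_n$, as happens for an exact power law. The leading term is then at most $-(1+o(1))\,s\kappa/(2-2s)$, and the remainder is $O(\kappa(N_n/m)^{1/s-1})$. Hence Gaussian sketching also dominates the KRR once $m/N_n$ is large.

Formulas for the mean residual are known for determinantal sampling [14] and for sketches smaller than the stable rank [15]. Theorem 2 has no stable rank condition, and its proof also controls the second moment.

## 4 An example

Take $k(x)=e^{-|x|}/2$ on $[0,1]$, so that $s=1/2$ and $\theta_*=1/3$. A gap of length $h$ between neighboring nodes contributes $h-2\tanh(h/2)\sim h^3/12$ to $\mathrm{err}_m^2$. Uniform spacings have third moment asymptotic to $6/m^3$, so $c_*=1/2$.

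For a uniform design and uniform subsampling, $\kappa=1/(2m^2)$ and $\Delta=1/2$. To leading order, the risk drops by at least $1/(4m^2)$ at every $f\in\mathbb B_{\mathcal H}$. Since $N(\lambda)\sim1/(2\sqrt\lambda)$ and $\mathfrak M_n\sim3\lambda_n/4$, the relative gain with $m\sim CN_n$ is asymptotic to $4/(3C^2)$ for large $C$. For a nonuniform design, uniform subsampling still wins whenever $p_{\max}<3p_{\min}$.

## 5 Proof of the main result

We prove Theorem 1 and its corollaries from three auxiliary results, whose proofs are in the appendices. Write $\kappa_0=m^{-1/s}\asymp\kappa_{\max}$. Constants may depend on $\mathcal X,k,p,q,\sigma$ and $c_0$.

Let $\iota:\mathcal H\to L^2(P)$ be the inclusion, so that $T=\iota\iota^*$. Let $Q$ be the orthogonal projector of $\mathcal H$ onto $\mathcal H_Z^\perp$. The Nyström residual and the population Nyström smoother are
$$R=\iota Q\iota^*,\qquad \tilde A=(T-R)(T-R+\lambda)^{-1}.$$
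For $\varphi\in L^2(\mathcal X)$, define
$$J(\varphi)=\min_{h\in\mathcal H_Z}\|k*\varphi-h\|_{\mathcal H}^2,\qquad \Phi(\varphi)=\frac1\lambda\min_{h\in\mathcal H_Z}\|k*\varphi-h\|_\lambda^2.$$
Then $J\le\Phi$ and $J(pg)=\langle g,Rg\rangle$. The following is the main technical step.

**Proposition 1.** Suppose that $\lambda\to0$ and $\kappa_0/\lambda\to0$. Uniformly in $g\in\mathcal H$, both $\mathbb EJ(pg)$ and $\mathbb E\Phi(pg)$ equal
$$\langle g,\kappa g\rangle+o(\kappa_0)\|g\|_\lambda^2.$$
Moreover, $\mathbb E\Phi(pg)\le C\kappa_0\|g\|^2$ and $\mathbb E\operatorname{tr}R^2\le Cm\kappa_0^2$. On an overwhelming event, $\|R\|\le C\kappa_0(\log n)^{2/s}$.

**Lemma 1.** Let $\psi$ be continuous on $\overline{\mathcal X}$, and put $\bar\psi=\int\psi p^s/\int p^s$. As $\lambda\to0$:

(i) $N(\lambda)\sim c_N\lambda^{-s}$ for some $c_N>0$. After division by $N(\lambda)$, the traces of $AB$, $A^2$, $A^2B$ and $\psi AB^2$ tend to $s$, $1-s$, $s(1-s)/2$ and $s(1+s)\bar\psi/2$, respectively.

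(ii) $\|\psi B-B\psi\|\to0$.

(iii) There are $f_\lambda$ and $g_\lambda$ with $\|f_\lambda\|_{\mathcal H}=\|g_\lambda\|=1$ such that, in $L^2(P)$,
$$B^jf_\lambda=2^{-j}\sqrt\lambda\,(g_\lambda+o(1))\quad(j=0,1,2),\qquad (\kappa/\kappa_{\max})g_\lambda=g_\lambda+o(1).$$

The next lemma removes the randomness of the design. For a self-adjoint operator $M$, put $\mathcal R(M)=\|(I-M)f\|^2+\gamma\operatorname{tr}M^2$.

**Lemma 2.** Suppose that $\kappa_0\le\lambda\to0$. Uniformly in $f\in\mathcal H$ and $t\in[0,\kappa_{\max}]$,
$$
\begin{aligned}
\operatorname{MSE}(\hat f_\lambda,f)&=\mathcal R(A)+o(U),\\
\operatorname{MSE}(\tilde f_\lambda,f)-\operatorname{MSE}(\hat f_\lambda,f)&=\mathbb E\mathcal R(\tilde A)-\mathcal R(A)+o(\kappa_0U/\lambda),\\
\operatorname{MSE}(\hat f_{\lambda+t},f)-\operatorname{MSE}(\hat f_\lambda,f)&=\mathcal R(A_{\lambda+t})-\mathcal R(A_\lambda)+o(\kappa_0U/\lambda).
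\end{aligned}
$$

**Proof of Theorem 1.** By a diagonal argument, it suffices to show that $\mathrm{Rem}=o(\kappa_0U/\lambda)$ when $m/N(\lambda)\to\infty$, that is, when $\kappa_0/\lambda\to0$.

Let $D=A-\tilde A$. For $g\in L^2(P)$, the function $Ag=\lambda^{-1}k*(pBg)$ minimizes $\|g-h\|^2+\lambda\|h\|_{\mathcal H}^2$ over $\mathcal H$, and $\tilde Ag$ minimizes it over $\mathcal H_Z$. Thus $\langle g,h\rangle=\langle Ag,h\rangle_\lambda$ for $h\in\mathcal H$, and $\tilde Ag$ is the $\|\cdot\|_\lambda$-orthogonal projection of $Ag$ onto $\mathcal H_Z$. It follows that
$$\langle g,Dg\rangle=\|Dg\|_\lambda^2=\Phi(pBg)/\lambda. \tag{5}$$
Since $QDg=QAg$, we have $\lambda\|Dg\|_{\mathcal H}^2\ge J(pBg)/\lambda$. Subtracting this from (5) gives
$$\|Dg\|^2\le(\Phi-J)(pBg)/\lambda. \tag{6}$$
We now evaluate
$$\mathcal R(\tilde A)-\mathcal R(A)=2\langle Bf,Df\rangle+\|Df\|^2-2\gamma\operatorname{tr}(AD)+\gamma\operatorname{tr}D^2.$$

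*The bias.* Apply (5) and Proposition 1 with $g=f\pm Bf$, and polarize. Since $\|B^2f\|_\lambda\le\|Bf\|_\lambda$,
$$\mathbb E\langle Bf,Df\rangle=\lambda^{-1}\langle Bf,\kappa B^2f\rangle+o(\kappa_0/\lambda)\|Bf\|_\lambda^2.$$
By (6) and Proposition 1, $\mathbb E\|Df\|^2=o(\kappa_0/\lambda)\|Bf\|_\lambda^2$.

*The variance.* By (5), $\operatorname{tr}(AD)=\lambda^{-1}\sum_ia_ib_i^2\Phi(pe_i)$. Since $\|e_i\|_\lambda^2=1/a_i$, Proposition 1 gives a sequence $\epsilon\to0$ with
$$|\mathbb E\Phi(pe_i)-\langle e_i,\kappa e_i\rangle|\le C\kappa_0\min\{1,\epsilon/a_i\}.$$
Also, $\sum_i\min\{a_i,\epsilon\}\le2\epsilon N(\epsilon\lambda)\le C\epsilon^{1-s}N(\lambda)$. By Lemma 1(i),
$$\mathbb E\operatorname{tr}(AD)=\frac{N(\lambda)}\lambda\Big[\frac{s(1+s)}2\bar\kappa+o(\kappa_0)\Big].$$
The resolvent identity gives $D=\lambda^{-1}BR(I-\tilde A)$. Hence
$$\mathbb E\operatorname{tr}D^2\le Cm\kappa_0^2/\lambda^2\le C(\kappa_0/\lambda)^{2-s}N(\lambda)=o(\kappa_0/\lambda)N(\lambda).$$
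Together with Lemma 2, these estimates prove (4) for $t=0$.

*The shift.* Replacing $\lambda$ by $\lambda+t$ multiplies $b_i$ by $1+a_it/\lambda+O(t^2/\lambda^2)$, and $a_i$ by $1-b_it/\lambda+O(t^2/\lambda^2)$. The two main terms just found therefore change by $o(\kappa_0U/\lambda)$, and
$$\mathcal R(A_{\lambda+t})-\mathcal R(A_\lambda)=\frac{2t}\lambda\big[\langle Bf,ABf\rangle-\gamma\operatorname{tr}(A^2B)\big]+O(t^2U/\lambda^2).$$
Adding this to the case $t=0$ at parameter $\lambda+t$, and using Lemmas 1(i) and 2, gives (4). ∎

Two observations will dispose of extreme tunings. Both hold for $\hat f_\lambda$ and for $\tilde f_\lambda$.

**(O1)** *The conditional variance is nonincreasing in $\lambda$.* At a point $x$, it has the form $\sigma^2|(K'+\lambda)^{-1}v_x|^2$, where $K'\succeq0$ and $v_x$ do not depend on $\lambda$.

**(O2)** *If $f\ne0$ is fixed and $\lambda$ is bounded away from zero, the risk is bounded away from zero.* The conditional mean $\bar f$ of the estimator satisfies $\|\bar f\|_n^2+\lambda\|\bar f\|_{\mathcal H}^2=\langle\bar f,f\rangle_n$ in the empirical inner product. So $\|\bar f\|_{\mathcal H}$ is bounded and $\|\bar f\|_n\le\|f\|_n/(1+\lambda/k(0))$. The claim follows because empirical norms converge uniformly on bounded subsets of $\mathcal H$.

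**Proof of Corollary 1.** Let $F(v)=(sv+v^{-s})/(1+s)$, which has its unique minimum $F(1)=1$. The first line of Lemma 2 does not involve $Z$, so we may use it with $m=\lceil\sqrt n\rceil$. By (3) and Lemma 1, if $\lambda\to0$ and $\lambda/\lambda_n$ is bounded below, then
$$\sup_{f\in\mathbb B_{\mathcal H}}\operatorname{MSE}(\hat f_\lambda,f)\sim\operatorname{MSE}(\hat f_\lambda,f_\lambda)\sim\frac\lambda4+(1-s)\gamma N(\lambda)\sim F\Big(\frac\lambda{\lambda_n}\Big)\frac{(1+s)\lambda_n}{4s}. \tag{7}$$
With (O1) and (O2), this proves the claims about $\mathfrak M_n$ and $\lambda_n$ in Section 3.1.

(a) Take $t=\kappa_{\max}$ and $\lambda\sim\lambda_n$. On the ball, $U=O(\lambda)$. The second term of (4) equals $-\kappa_{\max}(1+\theta/\theta_*+o(1))/4$. With $\psi=(1-\kappa/\kappa_{\max})^{1/2}$ and $g=Bf$, the first term equals
$$\frac{2\kappa_{\max}}\lambda\big(\|g\|^2-\langle\psi g,\psi Bg\rangle\big).$$
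By Lemma 1(ii), $\langle\psi g,\psi Bg\rangle\ge\langle\psi g,B\psi g\rangle-o(1)\|g\|^2\ge-o(1)\|g\|^2$. By (3), the first term is therefore at most $(1/2+o(1))\kappa_{\max}$. The function $f_\lambda$ attains this value. Adding the two terms gives $-(\Delta+o(1))\kappa_{\max}$, which proves (a).

(b) For the upper bound, apply (a) to a tuning of the KRR that is optimal up to $o(\kappa_0)$. In particular, $\widetilde{\mathfrak M}_n\le2\mathfrak M_n$ when $C$ is large.

For the lower bound, let $\lambda$ be optimal for the Nyström estimator up to $o(\kappa_0)$. By (O2), $\lambda\to0$. Define $v_0$ by $v_0^{-s}=4(1+s)$. By Lemma 2 and Theorem 1 with $f=0$, the Nyström variance at $v_0\lambda_n$ exceeds $3\mathfrak M_n$ when $C$ is large. Hence $v:=\lambda/\lambda_n\ge v_0$ eventually, by (O1).

Theorem 1 now applies at $\lambda$, with $t=0$ and $f=f_\lambda$. Together with (7), it gives, for large $C$,
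$$\operatorname{MSE}(\tilde f_\lambda,f_\lambda)\ge(1+o(1))F(v)\,\mathfrak M_n+\kappa_{\max}\Big[\frac14-\frac{\theta}{4\theta_*}v^{-1-s}-\frac\varepsilon3\Big].$$
In a neighborhood of $v=1$ that does not depend on $C$, the bracket is at least $-\Delta-2\varepsilon/3$. Outside it, $F(v)-1$ is bounded below, and it outweighs the second term when $C$ is large, since $\kappa_{\max}\asymp C^{-1/s}\mathfrak M_n$. For fixed $C$ we have $o(\mathfrak M_n)=o(\kappa_{\max})$, and the lower bound follows. ∎

**Proof of Corollary 2.** Expanding in the $e_i$,
$$\|B_\lambda f\|_\lambda^2=\lambda\int_0^\lambda\|B_uf\|^2\,\frac{du}{u^2}\sim\frac{c\lambda^\beta}{\beta-1}.$$
So $U\asymp\mathcal R(A)$. Lemmas 1 and 2, with (O1) and (O2), show that
$$\inf_\lambda\operatorname{MSE}(\hat f_\lambda,f)\sim\operatorname{MSE}(\hat f_{\lambda_f},f)\asymp\gamma N(\lambda_f).$$
At $\lambda_f$, the first-order condition gives $\|Bf\|^2\sim s(1-s)\gamma N(\lambda_f)/\beta$. With $t=\kappa$, the main terms of (4) sum to
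$$-(1+o(1))\,\frac{2\kappa}{\lambda_f}\,s\Big(1-\frac{1-s}\beta\Big)\gamma N(\lambda_f).$$
The ratio $\kappa/\lambda_f$ has a positive limit. Taking $\varepsilon$ small in Theorem 1 completes the proof. ∎

## Appendix A. The mean Nyström residual

We prove Proposition 1 and the existence of $c_*$. Step 1 uses a local covering radius, as in [16, 17]; the order of the quadrature error for random nodes is due to [17]. Step 3 is a Fourier form of the IMS localization formula [18].

The quantities $J$, $\Phi$ and $R$ decrease when landmarks are added. Also, $R\preceq T$ and $\Phi(\varphi)\le C\|\varphi\|_2^2/\lambda$, so complements of overwhelming events are negligible. We may therefore assume that $Z$ consists of exactly $m$ i.i.d. points. Put $\eta=m^{-1/d}$, so that $\kappa_0=\eta^{2\alpha}$. Here $\|\cdot\|_2$ is the Lebesgue $L^2$ norm, and $\varphi$ is extended by zero outside $\mathcal X$.

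For a positive weight $M$, and a function or finite signed measure $\rho$, let
$$|\rho|_M^2=(2\pi)^{-d}\int|\hat\rho|^2M\,d\omega,\qquad J_Z^M(\rho)=\min_{(c_z)}\Big|\rho-\sum_{z\in Z}c_z\delta_z\Big|_M^2.$$
The square root of $J_Z^M$ is a seminorm that vanishes on measures supported on $Z$. With $M_+=\hat k+\|p\|_\infty\hat k^2/\lambda$, we have
$$J=J_Z^{\hat k}\le\Phi\le J_Z^{M_+}=:J_+.$$

### Step 1: bounds of the right order

Let $\nu=\lceil2\alpha\rceil$. For $x\in\mathcal X$, let $r(x)$ be the least $r\ge\eta$ for which there are coefficients $l_z(x)$, indexed by the landmarks within distance $r$ of $x$, such that
$$\sum_z|l_z(x)|\le C_1,\qquad \sum_zl_z(x)\pi(z)=\pi(x)\quad\text{for all polynomials $\pi$ of degree at most $\nu$}.$$
By the interior cone condition, for small $r$ the set $\mathcal X\cap\mathrm B(x,r)$ contains a ball of radius $cr$. Place in it a scaled copy of a fixed unisolvent set. If each point of this copy has a landmark within $c'r$, Lagrange interpolation provides the coefficients, for a suitable constant $C_1$. Hence $\mathbb P(r(x)>u\eta)\le Ce^{-cu^d}$ as long as $u\eta$ is below a fixed constant. A union bound over a net shows that
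$$\mathcal E=\Big\{\sup_x r(x)\le\eta(\log m)^{2/d}\Big\}$$
is overwhelming.

Let $\beta\in\{\alpha,2\alpha\}$ and $\hat u\in C_c^\infty(\mathbb R^d\setminus\{0\})$. We claim that there is a function $u^\star$ with $\|u^\star\|_2\le C\||\omega|^\beta\hat u\|_2$ and
$$\inf_{\deg\pi\le\nu}\ \sup_{\mathrm B(x,r)}|u-\pi|\le Cr^\beta u^\star(x)\qquad\text{for all }x,r. \tag{8}$$
Write $u=\sum_ju_j$ in dyadic frequency blocks, fix $a\in(d/2,\beta)$, and put
$$V_j(x)^2=2^{jd}\int|u_j(y)|^2(1+2^j|x-y|)^{-2a}dy.$$
Then $\|V_j\|_2\le C\|u_j\|_2$. Each $u_j$ is reproduced by convolution with a dilate of a fixed Schwartz function. By Cauchy–Schwarz,
$$|\nabla^iu_j(y)|\le C2^{ij}(1+2^j|x-y|)^aV_j(x),\qquad i\le\nu+1.$$
Subtract the Taylor polynomials at $x$ from the blocks with $2^jr\le1$. The left side of (8) is then at most $C\sum_j\min\{(2^jr)^{\nu+1},(2^jr)^a\}V_j(x)$. This proves (8) with $(u^\star)^2=\sum_j4^{j\beta}V_j^2$.

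On $\mathcal E$, put $\rho=\int\varphi(x)\big(\delta_x-\sum_zl_z(x)\delta_z\big)dx$. By (8), $|\int u\,d\rho|\le C\|r^\beta\varphi\|_2\|u^\star\|_2$. By duality, $\int|\hat\rho|^2|\omega|^{-2\beta}\le C\int r^{2\beta}\varphi^2$. Since $\hat k\le C|\omega|^{-2\alpha}$,
$$J(\varphi)\le C\int r^{2\alpha}\varphi^2,\qquad J_+(\varphi)\le C\int\Big(r^{2\alpha}+\frac{r^{4\alpha}}\lambda\Big)\varphi^2\qquad\text{on }\mathcal E. \tag{9}$$
Off $\mathcal E$ we use $M_+\le C/\lambda$. Taking expectations gives
$$\mathbb EJ_+(\varphi)\le C\kappa_0\|\varphi\|_2^2. \tag{10}$$

The first bound in (9) says that $R\preceq Cr^{2\alpha}$, which gives the stated bound on $\|R\|$. The diagonal of the kernel of $R$ satisfies
$$J_Z^{\hat k}(\delta_x)\le C\int\min\{1,|r(x)\omega|^{2\nu+2}\}\,|\omega|^{-2\alpha}d\omega\le Cr(x)^{2\alpha-d}.$$
Thus $\operatorname{tr}R^2\le C\operatorname{tr}(r^{2\alpha}R)\le C\int r^{4\alpha-d}$ on $\mathcal E$, and $\mathbb E\operatorname{tr}R^2\le Cm\kappa_0^2$.

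### Step 2: reduction to slowly varying functions

Call a sequence $\varphi=\varphi_m\in L^2(\mathcal X)$ *slow* if $\|\varphi\|_2=O(1)$ and, for every fixed $L$,
$$\sup_{|h|\le L\eta}\|\varphi(\cdot+h)-\varphi\|_2\to0.$$
If $\|g\|_\lambda\le1$, interpolation gives $\|g\|_{H^{1/4}(\mathcal X)}\le C\lambda^{-1/(8\alpha)}$. Extension by zero is bounded on $H^{1/4}$ for Lipschitz domains. Translation by $h$ therefore changes $g1_{\mathcal X}$ by at most $C(|h|^{2\alpha}/\lambda)^{1/(8\alpha)}$ in $L^2$. Since $p$ is uniformly continuous, $pg$ is slow.

It now suffices to prove, for every slow sequence, that
$$\mathbb EJ(\varphi)\ \text{ and }\ \mathbb EJ_+(\varphi)\quad\text{equal}\quad c_*\kappa_0\int\varphi^2q^{-1/s}+o(\kappa_0). \tag{11}$$

Fix $\epsilon\in(0,1/2)$. We choose $\Lambda\ge1$ large depending on $\epsilon$, then $L$ large, and finally let $m\to\infty$. Put $\ell=L\eta$. Constants $C_\epsilon$ may depend on $\epsilon$ and $\Lambda$, but not on $L$ or $m$.

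We may assume that $\varphi$ vanishes within distance $3\Lambda\ell$ of $\partial\mathcal X$. Indeed, by the exterior cone condition, a fixed proportion of the shifts $|h|\le6\Lambda\ell$ moves any given point of this layer outside $\mathcal X$. Averaging over these shifts shows that a slow sequence has $L^2$ norm $o(1)$ on the layer. Removing that part preserves slowness, and by (10) it changes both sides of (11) by $o(\kappa_0)$.

### Step 3: localization and the lower bound

Let $M=M_\ell=(|\omega|^{2\alpha}+\ell^{-2\alpha})^{-1}$. Fix a real $\chi\in C_c^\infty(\mathrm B(0,1))$ with $\int\chi^2=1$, and put
$$\chi_y(x)=(\Lambda\ell)^{-d/2}\chi\Big(\frac{x-y}{\Lambda\ell}\Big),\qquad Z_y=Z\cap\mathrm B(y,\Lambda\ell).$$
Then $\int\chi_y(x)^2dy=1$ for every $x$. Plancherel's theorem in $y$ gives
$$\int|\chi_y\rho|_M^2\,dy=|\rho|_{M*\xi}^2,\qquad \xi=(2\pi)^{-d}|\hat\chi_0|^2,$$
and likewise for $1/M$. Here $\xi$ is a rapidly decreasing probability density of width $1/(\Lambda\ell)$.

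The ratio $M_1(\omega+h)/M_1(\omega)$ tends to $1$ uniformly in $\omega$ as $h\to0$, and both it and its inverse are at most $C(1+|h|)^{2\alpha}$. By scaling, for all large $\Lambda$ and every $\ell$,
$$\int|\chi_y\rho|_M^2\,dy\le(1+\epsilon)|\rho|_M^2,\qquad \int|\chi_yu|_{1/M}^2\,dy\le(1+\epsilon)|u|_{1/M}^2. \tag{12}$$
Define the localized error
$$I(\varphi)=\int J_{Z_y}^M(\chi_y\varphi)\,dy.$$
For large $m$ we have $\hat k\ge(1-\epsilon)M$. Applying (12) to the measure that attains $J(\varphi)$ gives
$$I(\varphi)\le(1+4\epsilon)J(\varphi). \tag{13}$$

### Step 4: the upper bound

Let $\rho_y=\chi_y\varphi-\sum_{z\in Z_y}c_{y,z}\delta_z$ attain $J_{Z_y}^M(\chi_y\varphi)$, and put $\rho=\int\chi_y\rho_y\,dy$. Then $\varphi-\rho$ is a measure on $Z$. By Cauchy–Schwarz, the second bound in (12) and duality, every measurable set $Y$ satisfies
$$\Big|\int_Y\chi_y\rho_y\,dy\Big|_M^2\le(1+\epsilon)\int_Y|\rho_y|_M^2\,dy. \tag{14}$$

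Since $M_+$ is much larger than $M$ at low frequencies, we treat those frequencies separately. Choose $\zeta\in C_c^\infty(\mathrm B(0,1))$ with $0\le\hat\zeta\le1$ and $1-\hat\zeta(\omega)\le C|\omega|^{2\alpha}$. One may take $\hat\zeta=1-(1-|\hat\zeta_1|^2)^\nu$, where $\zeta_1$ is a smooth probability density with small support. Let $\zeta_0$ be the dilate with $\hat\zeta_0(\omega)=\hat\zeta(\ell\omega/\Lambda)$, and put $\psi=\zeta_0*\rho$. By Step 2, $\psi$ is supported in $\mathcal X$.

Because $\ell^{2\alpha}/\lambda\to0$, for large $m$ we have
$$\frac{M_+}{M}\le|\omega|^{2\alpha}\hat k(\omega)\,\big(1+|\ell\omega|^{-2\alpha}\big)^2.$$
This is at most $1+\epsilon$ when $|\ell\omega|\ge u_0$, for some $u_0=u_0(\epsilon)$. When $|\ell\omega|\le u_0$, multiplying by $(1-\hat\zeta_0)^2$ makes it at most $C\Lambda^{-4\alpha}(1+u_0^{2\alpha})^2$. So $(1-\hat\zeta_0)^2M_+\le(1+\epsilon)M$ everywhere, once $\Lambda$ is large. By (14),
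$$J_+(\varphi)^{1/2}\le|\rho-\psi|_{M_+}+J_+(\psi)^{1/2}\le(1+\epsilon)I(\varphi)^{1/2}+J_+(\psi)^{1/2}. \tag{15}$$

Only those $y$ with $|y-x|\le2\Lambda\ell$ contribute to $\psi(x)$. Since $|\zeta_0|_{1/M}^2\le C_\epsilon\ell^{-d-2\alpha}$, (14) gives
$$\psi(x)^2\le C_\epsilon\ell^{-d-2\alpha}\int_{|y-x|\le2\Lambda\ell}|\rho_y|_M^2\,dy.$$
This has two consequences. First, $\|\psi\|_2^2\le C_\epsilon\ell^{-2\alpha}I(\varphi)$. Second, since $|\rho_y|_M^2\le\ell^{2\alpha}\|\chi_y\varphi\|_2^2$, the function $\psi^2$ has a *nonrandom* majorant with integral at most $C_\epsilon\|\varphi\|_2^2$.

Apply (9) to $\psi$. Use the first consequence where $r\le\sqrt L\,\eta$. Elsewhere use the second, together with the tail bound for $r(x)$. This gives
$$\mathbb EJ_+(\psi)\le C_\epsilon L^{-\alpha}\,\mathbb EI(\varphi)+C_\epsilon e^{-cL^{d/2}}\kappa_0\|\varphi\|_2^2+o(\kappa_0).$$
By (10) and (13), the right side is at most $\epsilon^2\kappa_0$ for large $L$ and $m$. Combining (13) and (15),
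$$\mathbb EJ(\varphi)\ \text{ and }\ \mathbb EJ_+(\varphi)\quad\text{equal}\quad\mathbb EI(\varphi)+O(\epsilon\kappa_0), \tag{16}$$
with an implied constant independent of $\epsilon$, $\Lambda$ and $L$.

### Step 5: the Poisson limit

Since $M\le\ell^{2\alpha}$ and $\varphi$ is slow,
$$\int\big|\chi_y(\varphi-\varphi(y))\big|_M^2\,dy\le\ell^{2\alpha}\sup_{|h|\le\Lambda\ell}\|\varphi(\cdot+h)-\varphi\|_2^2=o(\kappa_0).$$
Hence $\mathbb EI(\varphi)=\int\varphi(y)^2\,\mathbb EJ_{Z_y}^M(\chi_y)\,dy+o(\kappa_0)$.

Uniformly for $y$ in the support of $\varphi$, the set $Z_y$ is within $o(1)$ in total variation of a Poisson process of intensity $mq(y)$ on $\mathrm B(y,\Lambda\ell)$. Also, $J_{Z_y}^M(\chi_y)\le L^{2\alpha}\kappa_0$. Let $c(L)$ be the mean of $J_{Z_0}^M(\chi_0)$ when $\ell=L$ and $Z$ is a unit-rate Poisson process. Rescaling space by $(mq(y))^{-1/d}$ gives
$$\mathbb EI(\varphi)=\kappa_0\int\varphi^2q^{-1/s}\,c(Lq^{1/d})+o(\kappa_0). \tag{17}$$

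Apply (16) and (17) on the unit cube, with $p=q=\varphi=1$. There $J(\varphi)=\mathrm{err}_m^2$, so for all large $L$,
$$\limsup_m\big|m^{1/s}\,\mathbb E\,\mathrm{err}_m^2-c(L)\big|\le C\epsilon.$$
As $\epsilon$ is arbitrary, the limit $c_*$ exists, and $|c(L)-c_*|\le C\epsilon$ for all large $L$. Substituting this into (16) and (17) on $\mathcal X$, and letting $\epsilon\to0$, proves (11). The number $c(L)$ does not involve $k$, and every sufficiently large $\Lambda$ is allowed. So $c_*$ depends only on $d$ and $\alpha$.

Finally, split the unit cube into between $2m$ and $Cm$ congruent subcubes, and put a scaled copy of a fixed smooth bump in each one that contains no node. The sum $u$ vanishes on $Z$, has $\int u\ge c$, and has $\|u\|_{H^\alpha}\le C\eta^{-\alpha}$. Thus $\mathrm{err}_m^2\ge c\kappa_0$, and $c_*>0$. ∎

## Appendix B. Remaining proofs

**Proof of Lemma 1.** (i) We use Widom's theorem [19] in the following form. Let $V\ge0$ be bounded with bounded support, and let $\hat k$ be as in Section 2.1. As $u\to0$, the number of eigenvalues above $u$ of the kernel $V(x)^{1/2}k(x-x')V(x')^{1/2}$ is asymptotic to $(2\pi)^{-d}|\mathrm B(0,1)|\,u^{-s}\int V^s$.

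Take $V=p(1+\tau\psi)$ with $\tau$ small. Integrating the counting function gives
$$\lambda^s\log\det\big(I+\iota^*(1+\tau\psi)\iota/\lambda\big)\to c\int p^s(1+\tau\psi)^s.$$
The left side is concave in $\tau$, so the derivatives at $\tau=0$ converge. That is, $\lambda^s\operatorname{tr}(\psi A_\lambda)\to c_N\bar\psi$, with $c_N=cs\int p^s$.

The functions $z\mapsto\lambda^s\operatorname{tr}(\psi A_{z\lambda})$ are analytic and locally uniformly bounded on $\operatorname{Re}z>0$. By Vitali's theorem, they converge with their derivatives to $c_N\bar\psi z^{-s}$. Their first two derivatives at $z=1$ are $-\lambda^s\operatorname{tr}(\psi AB)$ and $2\lambda^s\operatorname{tr}(\psi AB^2)$. The remaining limits follow from $A^2=A-AB$ and $A^2B=AB-AB^2$.

(ii) By uniform approximation, we may take $\psi\in C_c^\infty(\mathbb R^d)$. Let $\mathcal N$ be the RKHS of $k$ on $\mathbb R^d$, and embed $\mathcal H$ in it by minimum-norm extension. For unit vectors $g,g'\in L^2(P)$, put $u=Ag$ and $u'=Ag'$. Then $\langle u,v\rangle+\lambda\langle u,v\rangle_{\mathcal N}=\langle g,v\rangle$ for all $v\in\mathcal N$, and similarly for $u'$. Therefore
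$$\langle g,(\psi A-A\psi)g'\rangle=\lambda\big(\langle u,\psi u'\rangle_{\mathcal N}-\langle\psi u,u'\rangle_{\mathcal N}\big).$$
The functions $\sqrt\lambda u$ and $\sqrt\lambda u'$ are bounded in $\mathcal H$ and tend to zero in $L^2(P)$. They therefore tend to zero weakly in $\mathcal H$. It suffices to show that the form in parentheses is compact on $\mathcal N$.

In orthonormal Fourier coordinates, with $W=\hat k^{-1/2}$, its kernel is a constant multiple of
$$\hat\psi(\omega-\omega')\Big(\frac{W(\omega)}{W(\omega')}-\frac{W(\omega')}{W(\omega)}\Big).$$
The last factor is at most $C(1+|\omega-\omega'|)^\alpha$ in size, and tends to zero as $|\omega'|\to\infty$ with $\omega-\omega'$ fixed. The part with $|\omega'|\le L$ is Hilbert–Schmidt. By Young's inequality and dominated convergence, the norm of the rest tends to zero as $L\to\infty$.

(iii) Take $x_0\in\mathcal X$ near a maximizer of $\kappa$, and a smooth bump $\psi$ supported in a small ball around $x_0$. Choose $\omega$ with $\hat k(\omega)=\lambda/p(x_0)$, and put $h(x)=\psi(x)\cos(\omega\cdot x)$. By dominated convergence on the Fourier side, $k*h=\hat k(\omega)(h+o(1))$ in $L^2$. So $g=h/p$ satisfies $Tg/\lambda=(p/p(x_0))g+o(1)$.

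Let $x_0$ approach the maximizer and let the ball shrink, both sufficiently slowly. After normalizing, we obtain unit vectors $g_\lambda$ with $(T/\lambda-1)g_\lambda\to0$ and $(\kappa/\kappa_{\max}-1)g_\lambda\to0$. Project $g_\lambda$ onto the eigenfunctions with $|\mu_i/\lambda-1|\le\epsilon$, where $\epsilon\to0$ slowly, and normalize in $\mathcal H$. The result is $f_\lambda$. ∎

**Proof of Lemma 2.** Let $\Sigma=\iota^*\iota$, and let $\hat\Sigma$ be its empirical version on $\mathcal H$. Put $\Gamma=\Sigma+\kappa_0$, and write
$$X^\sharp=\Gamma^{1/2}X\Gamma^{1/2},\qquad X^\flat=\Gamma^{-1/2}X\Gamma^{-1/2}.$$
The Gagliardo–Nirenberg inequality $\|u\|_\infty\le C\|u\|^{1-s}\|u\|_{\mathcal H}^s$ gives $\sup_x\|\Gamma^{-1/2}k(\cdot-x)\|_{\mathcal H}^2\le Cm$. Let $\delta=n^{-c_0/6}$. The operator Bernstein inequality [20] gives
$$\mathbb P\big(\|(\hat\Sigma-\Sigma)^\flat\|>\delta^2\big)\le Cm\exp(-cn\delta^4/m).$$
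So $\|(\hat\Sigma-\Sigma)^\flat\|\le\delta^2$ and $\|R\|\le C\kappa_0(\log n)^{2/s}$ on an overwhelming event. (The bound on $\|R\|$ does not involve $\lambda$.)

The complement of this event is negligible. Indeed, all conditional risks and their population versions are at most $C(\|f\|_{\mathcal H}^2+1)/\lambda$, while $U\ge c(\lambda^2\|f\|_{\mathcal H}^2+1/n)$ and $\lambda\ge n^{-1/s}$. We now fix a design and landmarks in the event. We write $\prec$ for inequalities that hold up to a constant times a power of $\log n$.

The idea is to interpolate analytically between $\Sigma$ and $\hat\Sigma$. For complex $\tau$ with $|\tau|\le1/\delta$, let
$$\Sigma_\tau=\Sigma+\tau(\hat\Sigma-\Sigma),\qquad G_\tau=(\Sigma_\tau+\lambda)^{-1},\qquad W_\tau=Q(\lambda QG_\tau Q)^{-1}Q,$$
where the last inverse is taken on the range of $Q$. For a family $L_\tau$ of operators, define
$$\mathcal R_\tau(L)=\langle e,\Sigma e\rangle_{\mathcal H}+\gamma\operatorname{tr}(\Sigma L_\tau\Sigma_\tau L_\tau),\qquad e=(I-L_\tau\Sigma_\tau)f,$$
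with the inner product extended bilinearly. The estimator $\hat f_\lambda$ corresponds to $L=G$. By block inversion and the resolvent identity, $\tilde f_\lambda$ and $\hat f_{\lambda+t}$ correspond to $L=G-Y$, where $Y_\tau=X_\tau\lambda G_\tau$ and, respectively,
$$X_\tau=G_\tau W_\tau,\qquad X_\tau=(t/\lambda)(\Sigma_\tau+\lambda+t)^{-1}.$$
In each case, $\mathcal R_1$ is the conditional risk and $\mathcal R_0$ is the population risk in the statement.

Since $\Gamma\preceq\Sigma+\lambda$, a Neumann series gives
$$\|\Sigma_\tau^\flat\|\le2,\quad \|G_\tau^\sharp\|\le2,\quad \lambda\|G_\tau-G_0\|\le2\delta,\quad \|\lambda G_\tau f\|_\lambda\le2\|Bf\|_\lambda.$$
The identity $G_\tau^\sharp\Sigma^\flat=(I-G_\tau^\sharp(\Sigma_\tau-\Sigma)^\flat)G_0\Sigma$ bounds the trace norm of $G_\tau^\sharp\Sigma^\flat$ by $2N(\lambda)$. It follows that $|\mathcal R_\tau(G)|\le CU$.

Next, $\|Q\Sigma Q\|=\|R\|$. By Cauchy–Schwarz, $\lambda QG_0Q\succeq(1+\|R\|/\lambda)^{-1}Q$. Hence $W_\tau$ exists and $\|W_\tau\|\prec1$. Since $\|\Gamma^{1/2}Q\|^2\le\kappa_0+\|R\|$, we get $\|W_\tau^\sharp\|\prec\kappa_0$.

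The identity $\lambda G_\tau=I-G_\tau\Sigma_\tau$ shows that $\|\Gamma^{\pm1/2}\lambda G_\tau\Gamma^{\mp1/2}\|\le5$. For both choices of $X$, therefore,
$$\|X_\tau^\sharp\|+\|Y_\tau^\sharp\|\prec\kappa_0/\lambda.$$
Passing from $G$ to $G-Y$ changes $e=\lambda G_\tau f$ by $X_\tau\Sigma_\tau e$, whose $L^2(P)$ norm is $\prec(\kappa_0/\lambda)\|Bf\|_\lambda$. It changes the trace by
$$-2\operatorname{tr}(G_\tau\Sigma Y_\tau\Sigma_\tau)+\operatorname{tr}(\Sigma Y_\tau\Sigma_\tau Y_\tau),$$
whose modulus is $\prec(\kappa_0/\lambda)N(\lambda)+(\kappa_0/\lambda)^2N(\kappa_0)\prec(\kappa_0/\lambda)N(\lambda)$. Thus, throughout the disc,
$$|\mathcal R_\tau(G-Y)-\mathcal R_\tau(G)|\prec\kappa_0U/\lambda.$$

All these functions are analytic in $\tau$. By the Schwarz lemma, the values of each at $0$ and $1$ differ by at most $2\delta$ times its supremum on the disc. Since $\delta$ decays polynomially in $n$, taking expectations proves the three claims. ∎

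**Proof of Theorem 2.** By rotation invariance, we may take $K$ diagonal. Put $R=R_m$, $\tilde B=\lambda(K-R+\lambda)^{-1}$ and $D=\tilde B-B$. The sketched fit at parameter $\lambda$ is $(A-D)y$. Changing the signs of rows of $S$ shows that $\mathbb ED$ and $\mathbb ED^2$ are diagonal.

Fix $i$, and rotate the columns of $S$ so that row $i$ becomes $(\sqrt X,0,\dots,0)$, where $X\sim\chi_m^2$. The last $m-1$ columns leave the residual $\mu_i\oplus R'$, where $R'$ is a sketch residual of $K$ with coordinate $i$ deleted. The formula
$$v^TRv=\min_\beta\,(v-S\beta)^TK(v-S\beta)$$
shows that residuals are monotone in $K$. So $\mathbb E(\operatorname{tr}R')^2\le m^2\varpi^2$ and $\mathbb E\operatorname{tr}R'^2\le m\varpi^2$.

The remaining column is $(\sqrt X,h)$, where $h$ is standard Gaussian and $X,h,R'$ are independent. Adding it gives
$$R=\mu_i\oplus R'-\frac{vv^T}{\mu_iX+Y},\qquad v=(\mu_i\sqrt X,R'h),\quad Y=h^TR'h.$$
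With $\xi=|R'h|^2/X$, we read off
$$0\le\frac YX-R_{ii}\le\frac{Y^2}{\mu_iX^2},\qquad (R^2)_{ii}\le\frac{Y^2}{X^2}+\xi,\qquad 0\le R_{ii}+\operatorname{tr}R'-\operatorname{tr}R\le\frac\xi{\mu_i}.$$
Here $\mathbb E(Y/X)=\mathbb E\operatorname{tr}R'/(m-2)$ and $\mathbb E(Y^2/X^2+\xi)\le C\varpi^2$. Also $\kappa\le2\varpi$. Taking expectations and eliminating $\mathbb E\operatorname{tr}R'$ gives
$$|\mathbb ER_{ii}-\kappa|\le C\min\{\varpi,\varpi^2/\mu_i\},\qquad \mathbb E(R^2)_{ii}\le C\varpi^2,\qquad \mathbb E\operatorname{tr}R^2\le m\varpi^2. \tag{18}$$

The resolvent identity gives $D=BR\tilde B/\lambda=BRB/\lambda+BR\tilde BRB/\lambda^2$. Hence both $D-BRB/\lambda$ and $D^2$ lie between $0$ and $BR^2B/\lambda^2$.

Let $u_i$ be the coordinates of $(f(x_j))_j/\sqrt n$ in the eigenbasis, so that $\sum_i u_i^2/\mu_i\le\|f\|_{\mathcal H}^2$. Note that $\sum_{i>m}\mu_i\le\mathbb E\operatorname{tr}R\le m\varpi$. It follows that $\sum_i\min\{\mu_i\varpi,\varpi^2\}\le2m\varpi^2$ and $N(\lambda)\le2m$. Using (18), $a_i\le\mu_i/\lambda$ and $\mu_ib_i^2\le\lambda$, we obtain
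$$
\begin{aligned}
\operatorname{MSE}(\tilde f_\lambda^S,f)-\operatorname{MSE}(\hat f_\lambda,f)
&=\sum_i\Big[2(u_i^2b_i-\gamma a_i)\,\mathbb ED_{ii}+(u_i^2+\gamma)\,\mathbb E(D^2)_{ii}\Big]\\
&=\frac{2\kappa}\lambda\sum_i(u_i^2b_i^3-\gamma a_ib_i^2)+O\Big(\frac{\varpi^2}{\lambda^2}\big(\lambda\|f\|_{\mathcal H}^2+\gamma m\big)\Big).
\end{aligned}
$$
Replacing $\lambda$ by $\lambda+\kappa$ changes this main term by an error of the same order. Up to such an error, it also changes the risk of the KRR by $(2\kappa/\lambda)\sum_i(u_i^2a_ib_i^2-\gamma a_i^2b_i)$. Since $a_i+b_i=1$, the total is
$$\frac{2\kappa}\lambda\sum_i(u_i^2b_i^2-\gamma a_ib_i)=\frac{2\kappa}\lambda\big[\operatorname{MSE}(\hat f_\lambda,f)-\gamma N(\lambda)\big].$$

For the last assertion, $\kappa\ge m^{-1}\sum_{i>m}\mu_i\ge cm^{-1/s}$. Conversely, split $K$ and an $n\times(m-1)$ Gaussian sketch after row $j=\lfloor m/2\rfloor$, into blocks $K_1,K_2$ and $S_1,S_2$. By [21, Theorem 9.1],
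$$\|R_{m-1}\|\le\mu_{j+1}+\|K_2^{1/2}S_2\|^2\,\|S_1^\dagger\|^2.$$
The two random factors are independent. The Gaussian estimates in [21, Section 10.1] give $\mathbb E\|S_1^\dagger\|^4\le Cm^{-2}$ and $\mathbb E\|K_2^{1/2}S_2\|^4\le C(m\mu_{j+1}+\operatorname{tr}K_2)^2$. Thus $\mathbb E\|R_{m-1}\|^2\le Cm^{-2/s}$. Since $0\preceq R_{m-1}\preceq K$,
$$\operatorname{tr}R_{m-1}\le m\|R_{m-1}\|+\sum_{i>m}\mu_i,\qquad \operatorname{tr}R_{m-1}^2\le\|R_{m-1}\|\operatorname{tr}R_{m-1}.$$
These bounds give $\varpi\le Cm^{-1/s}$. ∎
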